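# Sample Complexity of Learning Stationary Policies in Episodic Fixed-Horizon MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

For episodic Markov decision processes (MDPs) with $S$ states, $A$ actions and horizon $H$, Dann and Brunskill proved an upper PAC bound of order $S^2AH^2/\epsilon^2$ and a lower bound of order $SAH^2/\epsilon^2$. The extra factor $S$ has since been removed from the leading term by algorithms whose policies depend on the time step. We show that it cannot be removed if the agent must find a stationary policy. Suppose that each state-action pair has at most $C$ successors and that the best stationary policy is within $\eta$ of optimal. We prove that the minimax number of episodes needed to find a stationary policy within $\epsilon$ of the best one is

$$\tilde\Theta\left(\frac{SAH^2}{\epsilon^2}\ln\frac1\delta+\frac{CSAH(\eta+\epsilon)}{\epsilon^2}\right).$$

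The lower bound loses no log-factor. It remains quadratic in $S$ when transitions and rewards are stationary and some stationary policy is exactly optimal. The upper bound holds for every closed class of Markov policies.

## 1 Introduction and Motivation

Consider a clinic that treats each patient for a fixed number of weeks and wants to learn a protocol: one table that prescribes a treatment for each condition. A separate table for each week might do better, but it would be harder to audit and follow. The clinic faces an episodic fixed-horizon reinforcement learning (RL) problem whose answer must be a *stationary* policy. There are $A^S$ deterministic stationary policies and $A^{SH}$ time-dependent ones, so one might expect the restriction to make learning easier. We show that it can make learning harder by a factor of $S$.

Dann and Brunskill [1] gave an algorithm that plays at most $\tilde O(CSAH^2\epsilon^{-2}\ln\frac1\delta)$ episodes that are not $\epsilon$-optimal, where $C\le S$. Their lower bound has no factor $C$, and they raised the possibility of an upper bound linear in $S$. For unrestricted policies this has been achieved in the leading term [2, 3]. Known bounds include $\tilde O(SAH^2/\epsilon^2+S^2AH/\epsilon)$ [4] and $\tilde O(SAH^3/\epsilon^2)$ [5].

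For stationary policies, the best lower bound we know of is $\Omega(SAH^2\epsilon^{-2}\ln\frac1\delta)$ [1, 7]. We determine the sample complexity up to log-factors for $H\gtrsim\log_A S$. Three consequences stand out.

- With no assumption on $\eta$, the rate is $CSAH^2/\epsilon^2$. The upper bound of [1], including its factor $C$, is therefore the minimax rate for stationary policies.
- If a stationary policy is optimal and $C=S$, the rate is $SAH^2/\epsilon^2+S^2AH/\epsilon$. Both terms of the bound in [4] are then necessary.
- To avoid the term $S^2AH/\epsilon$ under time-dependent rewards, an agent must be allowed to change its decision rule $\Omega(H)$ times per episode. This holds even when an optimal policy never changes it.

The lower bound rests on one observation. A stationary policy must take the same action whether it reaches a state early or late, and this lets an MDP test whether the policy satisfies a system of equations. We attach such a system to each of $\Theta(SA)$ state-action pairs. Only one system is satisfiable, and checking any of them takes $\Omega(C)$ samples.

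## 2 Problem Setting and Notation

We use the model of [1]. The MDP has a fixed start state $s_1$, an unknown stationary kernel $p(\cdot|s,a)$ and known rewards $r_t(s)\in[0,1]$. An episode is a trajectory $s_1,a_1,\dots,s_H,a_H,s_{H+1}$. The value of a policy is $R^\pi=\mathbb E^\pi\sum_{t=1}^Hr_t(s_t)$. We write $V_t^*$ for the optimal value function, with $V^*_{H+1}=0$, and $R^*=V_1^*(s_1)$.

A Markov policy is a sequence of possibly randomized decision rules $\pi_1,\dots,\pi_H$. It is stationary if they are all equal. For a nonempty closed class $\Pi$ of Markov policies, let $R^\Pi=\max_{\pi\in\Pi}R^\pi$. A policy is **$\epsilon$-best** if it belongs to $\Pi$ and has value at least $R^\Pi-\epsilon$.

Let $\mathcal M(C,\eta)$ be the set of MDPs in which each $p(\cdot|s,a)$ is supported on at most $C$ states and $R^*-R^\Pi\le\eta$. The choice $\eta=H$ is no restriction. The choice $\eta=0$ means that some policy in $\Pi$ is optimal from $s_1$.

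Before each episode, an algorithm selects an arbitrary policy. It has **sample complexity** at most $N$ if, on every MDP in $\mathcal M(C,\eta)$, with probability at least $1-\delta$ all but $N$ episodes use an $\epsilon$-best policy. This includes algorithms that explore with unrestricted policies for $N$ episodes and then return an $\epsilon$-best one.

**Notation.** We write $pf(s,a)=\sum_{s'}p(s'|s,a)f(s')$, and $\sigma_t^2(s,a)$ for the variance of $V^*_{t+1}$ under $p(\cdot|s,a)$. Visit counts are $n(s,a)$. The empirical kernel $\hat p$ is arbitrary where $n(s,a)=0$, and hats mark quantities computed under $\hat p$. The notation $\tilde O$ hides log-factors.

## 3 Upper PAC-Bound

We measure the uncertainty along a trajectory by

$$U=\min\Big\{1,\ \sum_{t=1}^H\frac{4\beta}{n(s_t,a_t)}\Big\},$$

where $1/0=\infty$ and $\beta$ is defined below. The algorithm explores until every policy in $\Pi$ has small expected uncertainty. It executes only policies from $\Pi$. We make no claim about its computational cost.

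> **Algorithm 1.** Input: $\Pi,C,\eta,\epsilon,\delta$.
>
> Let $N$ be the least positive integer with $N>104\,SA\beta\ln(NH+1)/\zeta$, where
> $$\ell=\ln\frac{6SANH^2}{\delta},\qquad\beta=2C+2\ell,\qquad\zeta=\frac{\epsilon^2}{600H(H\ell/\beta+\eta+\epsilon)}.$$
>
> 1. While $\max_{\pi\in\Pi}\hat{\mathbb E}^\pi U>\zeta$ and fewer than $N$ episodes have been played, play a maximizer for one episode and update $n$, $\hat p$ and $U$.
> 2. Play $\hat\pi\in\arg\max_{\pi\in\Pi}\hat R^\pi$ in all remaining episodes.

### 3.1 PAC Analysis

**Theorem 1.** *Let $0<\epsilon\le H$, $0\le\eta\le H$ and $0<\delta<1$. For every nonempty closed class $\Pi$, Algorithm 1 has sample complexity*

$$O\left(L\left[\frac{SAH^2}{\epsilon^2}\Big(L+\ln\frac1\delta\Big)+\frac{CSAH(\eta+\epsilon)}{\epsilon^2}\right]\right),\qquad L=\ln\frac{3SAH^2\ln(e/\delta)}{\epsilon}.$$

**Relation to other analyses.** Exploration driven by $1/n$ terms is due to Ménard et al. [6]. Concentration along the fixed functions $V_t^*$ is used in [2], and a total variance bound of order $H^2$ is central to [1]. Here the policies of interest may be far from optimal, so we also have to estimate their suboptimality. That part alone pays the factor $C$, and it scales with $\eta+\epsilon$.

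The proof uses four lemmas, which are proved in Appendix A.

**Lemma 1 (Concentration).** *With probability at least $1-\delta/2$, throughout Step 1, for all $t$ and all pairs with $n=n(s,a)\ge1$,*

$$\mathrm{KL}\big(\hat p(\cdot|s,a)\,\|\,p(\cdot|s,a)\big)\le\frac\beta n,\qquad|(\hat p-p)V^*_{t+1}(s,a)|\le\sqrt{\frac{2\ell\sigma_t^2(s,a)}n}+\frac{H\ell}n.$$

For the next two lemmas, fix data satisfying these inequalities and fix a policy $\pi$. Put $\hat u=\hat{\mathbb E}^\pi U$, and let $\mathcal F_t$ be generated by $s_1,a_1,\dots,s_t,a_t$. Let $\tau$ be the first $t$ with $\sum_{i\le t}4\beta/n(s_i,a_i)\ge1$, or $H+1$ if there is none. The *stopped trajectory* ends at $(s_\tau,a_\tau)$ if $\tau\le H$, and is the whole trajectory otherwise.

**Lemma 2 (Change of model).** *Let $Y=\sum_{t\le H}f_t$ be a function of the stopped trajectory. Assume that each $f_t\ge0$ is $\mathcal F_t$-measurable and that $\mathbb E[\sum_{i\ge t}f_i\mid\mathcal F_t]\le B$ for all $t$. Then*

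$$|\hat{\mathbb E}Y-\mathbb EY|\le\sqrt{B\hat u\,\mathbb EY}+B\hat u/4.$$

*In particular, $\hat u/4\le\mathbb EU\le4\hat u$.*

**Lemma 3 (Better policies are easier to evaluate).**

$$|\hat R^\pi-R^\pi|\le2H\sqrt{\ell\hat u/\beta}+\sqrt{H(R^*-R^\pi)\hat u}+6H\hat u.$$

*Proof sketch.* The return equals $R^*$, plus a martingale built from $V^*$, minus a sum of nonnegative action gaps. Lemma 1 controls the martingale and Lemma 2 controls the gaps.

**Lemma 4 (Length of exploration).** *With probability at least $1-\delta$, the event of Lemma 1 holds and Step 1 ends with $\max_{\pi\in\Pi}\hat{\mathbb E}^\pi U\le\zeta$.*

Theorem 1 follows by applying Lemma 3 to $\hat\pi$ and to a best policy in $\Pi$.

## 4 Lower PAC Bound

```
                                      1/2
 root --tree--> arm i --q--> query  --------> entry (x_j , z)  --> x_j
                  |          (j,ω)  --------> entry (x'_j, ωz) --> x'_j
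                 1-q       choose z   1/2
                  v
                 sink
```

**Figure 1.** The hard MDPs. Entry $(x,+)$ reaches state $x$ early and entry $(x,-)$ reaches it late. The correct action at $x$ is the sign of the entry. Only the transitions out of the arms are unknown.

Throughout, $D=\lceil\log_AS\rceil$.

**Theorem 2.** *There are universal constants $c_1,c_2>0$ with the following property. Let $S\ge300$, $A\ge2$, $2\le C\le S$, $H\ge2D+10$, $0<\epsilon\le c_1H$, $0\le\eta\le H$ and $0<\delta\le1/16$. Let $\Pi$ be the class of deterministic stationary policies or the class of all stationary policies. Then every algorithm has sample complexity at least*

$$c_2\left(\frac{SAH^2}{\epsilon^2}\ln\frac1\delta+\frac{CSAH(\eta+\epsilon)}{\epsilon^2}\right).\tag{1}$$

*The rewards of the hard MDPs depend on $t$ only through its parity. If $\eta\ge\epsilon/2$, they can be taken independent of $t$.*

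At a short horizon we can have stationary rewards and $\eta=0$ together.

**Corollary 1.** *Let $S\ge300$, $A\ge2$, $H=D+6$, $\epsilon=1/40$ and $\delta\le1/4$. Finding an $\epsilon$-optimal stationary policy takes $\Omega(S^2A)$ episodes, even if transitions and rewards are stationary and a deterministic stationary policy is optimal.*

On the same MDPs, $\tilde O(SA)$ episodes suffice to find an $\epsilon$-optimal time-dependent policy [5]. Restrictions much weaker than stationarity are just as costly.

**Corollary 2.** *Take the parameter ranges of Theorem 2 and allow rewards of period two.*

*(a) Bound (1) holds for the class of Markov policies subject to the single constraint $\pi_{D+4}=\pi_{D+5}$.*

*(b) For the class of Markov policies with $\pi_t\ne\pi_{t+1}$ at no more than $H/32$ steps, the sample complexity is $\Omega(CSAH/\epsilon)$, even on MDPs with a stationary optimal policy.*

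We now describe the construction, for $C\ge300$. All proofs are in Appendix B.

**Arms.** A deterministic tree of depth $D$ leads from the start state to $\lfloor S/8\rfloor$ leaves. An *arm* is a leaf together with an action. There are $n=A\lfloor S/8\rfloor\ge SA/9$ arms.

**Equations.** Put $d=\lfloor C/100\rfloor$ and $m=16d$. Fix a multigraph on the variables $1,\dots,d$ with edges $(x_j,x'_j)$, $j\le m$, loops allowed. A vector $b\in\{\pm1\}^m$ specifies the equations $y_{x_j}y_{x'_j}=b_j$ in the unknown $y\in\{\pm1\}^d$. Define

$$\operatorname{cor}(b,y)=\frac1m\sum_{j}b_j\,y_{x_j}y_{x'_j}.$$

Call $b$ *satisfiable* if $\max_y\operatorname{cor}(b,y)=1$, and *far* if $\max_y\operatorname{cor}(b,y)\le1/2$.

Each arm $i$ has an unknown vector $b^i$. One arm $I$ is satisfiable and all others are far. For parameters $q,\alpha\in(0,1]$, arm $i$ leads to a zero-reward sink $\bot$ or to a *query* state $(j,\omega)$, $\omega\in\{\pm1\}$, according to $p_{b^i}$, where

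$$p_b(\bot)=1-q,\qquad p_b(j,\omega)=q\,\frac{1+\alpha\omega b_j}{2m}.$$

At a query the agent chooses a sign $z$. It then moves to the *entry* state $(x_j,z)$ or $(x'_j,\omega z)$, each with probability $1/2$. This state is reached at time $D+3$, and no reward is paid before it.

**Gadgets.** Both entries $(x,\pm)$ lead to a state $x$, which is visited at most once and where the agent chooses a sign $y_x$. This is the only choice after the query. We call this part of the MDP a *$(w,\gamma,\xi)$-gadget* if two conditions hold.

- Entering at $(x,z)$ and playing $y_x$ gives expected total reward $w-\gamma\,\mathbb I\{y_x\ne z\}$.
- No policy earns more than $w+\xi$ in expectation from an entry.

**Lemma 5 (Gadgets).** *Let $h=H-D-4\ge2$. There are gadgets with at most $3d+3$ states besides $\bot$, each with at most two successors, that have*

- *(a) stationary rewards, $\gamma=1/2$ and $\xi=0$, if $h=2$;*
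- *(b) rewards of period two, $\gamma=\lfloor h/2\rfloor$ and $\xi=0$;*
- *(c) stationary rewards, $\gamma\ge h/10^4$ and $\xi\le\gamma/100$.*

In gadgets (a) and (b), a policy that reads the clock answers every query correctly and has nothing to learn. A stationary policy has to commit to one assignment $y$.

**Lemma 6 (Values).** *For either class of stationary policies,*

$$R^*-R^\Pi\le q\xi+q\gamma(1-\alpha)/4.$$

*A stationary policy that selects a far arm with probability $\theta$ has value at most $R^\Pi-\theta q\alpha\gamma/8$.*

**Lemma 7 (One arm is hard to check).** *Let $T=\lfloor d/(300q\alpha^2)\rfloor$. There is a multigraph for which the following two laws of $T$ independent draws from $p_b$ are within total variation distance $1/8$:*

- *$b_j=y_{x_j}y_{x'_j}$ for a uniformly random $y$;*
- *$b$ is a uniformly random far vector.*

*Proof sketch.* The two cases differ essentially only in sign products around cycles. The draws reveal a small amount of information per edge, and a sparse random graph has too few short cycles for those products to be detected.

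**Lemma 8 (Many arms must be checked).** *Use the multigraph of Lemma 7 and let $\delta\le1/4$. Suppose that a fixed map from policies to arms sends, in every instance, every $\epsilon$-best policy to $I$. Then the sample complexity on these instances is at least $nd/(9600\,q\alpha^2)$.*

We take $\epsilon$ of order $q\alpha H$ and $\eta+\epsilon$ of order $qH$. Lemma 8 then gives the second term of (1).

Several ingredients have earlier uses. Selecting an arm through a tree is taken from [7]. Littman [9] encoded satisfiability by forcing a memoryless policy to act alike in different situations, and Chen [8] encodes contexts in the time at which a state is reached. The difficulty of detecting inconsistent cycles underlies lower bounds for testing bipartiteness [10] and for streaming MAX-CUT [11]. A search among many groups that are each expensive to test also appears in [12].

## 5 Related Work on Fixed-Horizon Sample Complexity

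We are not aware of an earlier lower bound quadratic in $S$ for learning a stationary policy with one known reward function.

**Unrestricted policies.** The upper bounds in [2–5] use time-dependent policies and do not apply to our problem. With returns normalized to $[0,1]$, Chen [8] shows that minimax regret exceeds $\sqrt{SAK}$ over $K$ episodes by a factor of order at least $\sqrt{\ln\ln\ln S}$. We do not address whether the term $S^2AH/\epsilon$ is necessary for unrestricted policies.

**Many rewards.** Reward-free exploration takes $\tilde\Theta(S^2AH^2/\epsilon^2)$ episodes [13, 14]. Its lower bound uses many reward functions to force the agent to learn the transition vectors. Theorem 2 reaches the same rate with one reward function, although a deterministic answer has only $S\log_2A$ bits.

**Restricted policies.** Jia et al. [15] study competing with a class $\Pi$. They note that in tabular MDPs this can be done at a cost linear in $S$ by running a standard algorithm, whose output need not lie in $\Pi$. Theorem 2 shows that this freedom is essential. A gap of the same kind between proper and improper learning is known in multiclass classification [16]. Scherrer and Lesner [17] showed that time-dependent policies improve error propagation in approximate value and policy iteration. Their separation concerns particular algorithms and the discount factor, whereas ours holds for all algorithms and concerns the number of states.

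## 6 Conclusion

For stationary policies, the factor $C$ in the bound of Dann and Brunskill is necessary. Its effect on the $1/\epsilon^2$ term is proportional to $\eta/H$, the relative value of being able to read the clock. By Theorem 1, no class of Markov policies is harder, up to log-factors.

Two gaps remain. The first is the log-factors. The second is the case of stationary rewards with $\eta<\epsilon/2$, where Corollary 1 gives quadratic dependence on $S$ at a short horizon but we have not determined the rate for long horizons.

## Appendix A: Proofs for the Upper PAC Bound

### A.1 Proof of Lemma 1

Draw an independent sequence of successors for each pair in advance. Agrawal [18] shows that the empirical distribution of $n$ independent draws from a distribution $p$ on $k$ points satisfies

$$\mathbb E\exp\big(\lambda n\,\mathrm{KL}(\hat p\|p)\big)\le(1-\lambda)^{-(k-1)}\qquad(0\le\lambda<1).$$

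Take $\lambda=1/2$. For fixed $(s,a,n)$, the first inequality then fails with probability at most $2^Ce^{-\beta/2}\le e^{-\ell}$. For fixed $(s,a,n,t)$, the second fails with probability at most $2e^{-\ell}$ by Bernstein's inequality. Since $n\le NH$, the total failure probability is at most $3SANH^2e^{-\ell}=\delta/2$. ∎

### A.2 Proof of Lemma 2

By the definition of $\tau$,

$$\sum_{t<\tau}\frac{4\beta}{n(s_t,a_t)}\le U,\qquad\mathbb I\{\tau\le H\}\le U.\tag{2}$$

By the chain rule, Lemma 1 and (2), the laws $\hat P$ and $P$ of the stopped trajectory satisfy

$$\mathrm{KL}(\hat P\|P)\le\hat{\mathbb E}\sum_{t<\tau}\frac{\beta}{n(s_t,a_t)}\le\frac{\hat u}4.$$

We bound the moments of $Y$ by Khas'minskii's argument. We have $Y^k\le k!\sum_{t_1\le\dots\le t_k}f_{t_1}\cdots f_{t_k}$. Summing out $t_k,\dots,t_2$ in turn by conditioning gives $\mathbb EY^k\le k!\,B^{k-1}\mathbb EY$. Hence, for $|\lambda|<1/B$,

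$$\ln\mathbb Ee^{\lambda Y}\le\lambda\mathbb EY+\frac{\lambda^2B\,\mathbb EY}{1-|\lambda|B}.$$

The Donsker–Varadhan inequality gives $\lambda\hat{\mathbb E}Y\le\hat u/4+\ln\mathbb Ee^{\lambda Y}$. Taking $\lambda=\pm1/(B+x)$ with $x>0$ yields

$$|\hat{\mathbb E}Y-\mathbb EY|\le(B+x)\hat u/4+B\,\mathbb EY/x.$$

The infimum over $x$ is the claimed bound.

Now take $f_H=U$, all other $f_t=0$, and $B=1$. With $u=\mathbb EU$ we get $|\hat u-u|\le\sqrt{u\hat u}+\hat u/4$. One side reads $\hat u\le(\sqrt u+\sqrt{\hat u}/2)^2$, so $\hat u\le4u$. The other gives $u\le\frac54\hat u+\frac12(u+\hat u)$, so $u\le4\hat u$. ∎

### A.3 Proof of Lemma 3

Let $g_t=V_t^*(s_t)-r_t(s_t)-pV^*_{t+1}(s_t,a_t)\ge0$, and put

$$G=\sum_{t<\tau}g_t,\qquad Z=\sum_{t<\tau}\big(V^*_{t+1}(s_{t+1})-pV^*_{t+1}(s_t,a_t)\big).$$

On every trajectory, telescoping gives

$$\sum_{t<\tau}r_t(s_t)+V^*_\tau(s_\tau)=R^*+Z-G.$$

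The left side differs from the return by at most $H\,\mathbb I\{\tau\le H\}$. Also $\mathbb EZ=0$, because $\{t<\tau\}\in\mathcal F_t$. By (2) and Lemma 2,

$$|\hat R^\pi-R^\pi|\le|\hat{\mathbb E}Z|+|\hat{\mathbb E}G-\mathbb EG|+5H\hat u.\tag{3}$$

*The gaps.* The quantity $\mathbb E[\sum_{i=t}^Hg_i\mid\mathcal F_t]$ equals $V_t^*(s_t)$ minus the expected remaining reward, so it is at most $H$. In the same way, $\mathbb EG\le R^*-R^\pi$. Lemma 2 gives

$$|\hat{\mathbb E}G-\mathbb EG|\le\sqrt{H(R^*-R^\pi)\hat u}+H\hat u/4.$$

*The martingale.* Let $W_t=H-\sum_{i<t}r_i(s_i)-V_t^*(s_t)\in[0,H]$. Given $\mathcal F_t$, the variable $W_{t+1}$ has mean $W_t+g_t$ and variance $\sigma_t^2=\sigma_t^2(s_t,a_t)$. Thus $\mathbb E[W_{t+1}^2\mid\mathcal F_t]\ge W_t^2+\sigma_t^2$, and summing gives $\mathbb E[\sum_{i\ge t}\sigma_i^2\mid\mathcal F_t]\le H^2$.

Lemma 2 with $B=H^2$ and $\hat u\le1$ now yields $\hat{\mathbb E}\sum_{t<\tau}\sigma_t^2\le\frac94H^2$. We have $\hat{\mathbb E}Z=\hat{\mathbb E}\sum_{t<\tau}(\hat p-p)V^*_{t+1}(s_t,a_t)$. By Lemma 1, Cauchy–Schwarz and (2),

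$$|\hat{\mathbb E}Z|\le\frac{3H}2\sqrt{\frac{\ell\hat u}{2\beta}}+\frac{H\ell\hat u}{4\beta}\le2H\sqrt{\frac{\ell\hat u}\beta}.$$

Substituting both estimates into (3) proves the lemma. ∎

### A.4 Proof of Lemma 4

Let $U_k$ be the realized uncertainty in episode $k$, computed from the counts at its start, and set $U_k=0$ once Step 1 has ended. Let $u_k$ be its conditional mean given the past. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_{i\le k}(u_i/2-U_i)$ is a supermartingale. So with probability at least $1-e^{-\ell}\ge1-\delta/2$,

$$\sum_{k\le N}u_k\le2\sum_{k\le N}U_k+2\ell.$$

Suppose a pair has count $n$ before an episode and is visited $v\ge1$ times during it. Its contribution to $U_k$ is at most

$$\min\Big\{1,\frac{4\beta v}n\Big\}\le4\beta\min\Big\{1,\frac{2v}{n+1}\Big\}\le12\beta\ln\frac{n+v+1}{n+1}.$$

The logarithms telescope, so $\sum_kU_k\le12\beta SA\ln(NH+1)$. Using $2\ell\le\beta$, we obtain $\sum_ku_k\le26\beta SA\ln(NH+1)$.

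On the event of Lemma 1, every episode of Step 1 has $u_k\ge\zeta/4$, by Lemma 2. By the choice of $N$ there are fewer than $N$ such episodes. Step 1 therefore ends because the maximum is at most $\zeta$. ∎

### A.5 Proof of Theorem 1

Work on the event of Lemma 4. Let $\pi^\circ$ attain $R^\Pi$ and put $x=R^\Pi-R^{\hat\pi}$. Then $R^*-R^{\pi^\circ}\le\eta$ and $R^*-R^{\hat\pi}\le\eta+x$. Since $\hat R^{\hat\pi}\ge\hat R^{\pi^\circ}$, Lemma 3 gives

$$x\le4H\sqrt{\ell\zeta/\beta}+2\sqrt{H\eta\zeta}+\sqrt{Hx\zeta}+12H\zeta.$$

Using $\sqrt{Hx\zeta}\le(x+H\zeta)/2$ and the definition of $\zeta$,

$$x\le8H\sqrt{\ell\zeta/\beta}+4\sqrt{H\eta\zeta}+25H\zeta\le\Big(\frac{12}{\sqrt{600}}+\frac{25}{600}\Big)\epsilon<\epsilon.$$

Finally, $\beta/\zeta\le600H\big(5H\ell+2C(\eta+\epsilon)\big)/\epsilon^2$. The least admissible $N$ therefore has $\ln(NH+1)=O(L)$ and $\ell=O(L+\ln\frac1\delta)$, which gives the stated bound. ∎

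## Appendix B: Proofs for the Lower PAC Bound

The tree has $\lceil\lfloor S/8\rfloor/A^{D-l}\rceil$ nodes at depth $l$, and hence at most $S/4+D+1$ nodes in all. Queries, gadget and sink use at most $35d+4$ states. For $S\ge300$ the total is at most $S-2$, and we pad with unreachable states. Surplus actions duplicate existing ones. All arms lead into the same known set of $32d+1\le C$ states.

### B.1 Proof of Lemma 5

In all three gadgets, $(x,+)$ moves directly to $x$. An agent entering at $(x,+)$ reaches $x$ at time $D+4$, after which $h$ steps remain. Rewards not mentioned are zero.

**(a)** The state $(x,-)$ pays $1/2$ and moves to $(x,+)$. At $x$, action $-$ leads to a state that pays $1/2$ and then to $\bot$. Action $+$ leads to a state that pays $0$, then to one that pays $1$, and then to $\bot$.

From $(x,+)$, the actions $+$ and $-$ earn $1$ and $1/2$. From $(x,-)$, the reward $1$ falls outside the episode, so they earn $1/2$ and $1$. Thus $w=1$, $\gamma=1/2$ and $\xi=0$.

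**(b)** The state $(x,-)$ moves to $(x,+)$. At $x$, action $y$ leads to a state $c_y$, and $c_+$ and $c_-$ lead to each other. The state $c_-$ pays $1$ at the times $t\equiv D\pmod2$.

At time $D+6$, the agent is in $c_-$ exactly if $y_x=z$. In that case it is paid at times $D+6,D+8,\dots$, and otherwise it is never paid. Thus $w=\gamma=\lfloor h/2\rfloor$ and $\xi=0$.

**(c)** The state $(x,-)$ pays $\rho_0$ per step. It moves to $x$ with probability $\lambda=1/(100h)$ and otherwise stays. At $x$, action $+$ leads to an absorbing state that pays $\rho_1$ per step. Action $-$ leads to a state that pays $1$ per step and moves to $\bot$ with probability $1/h$.

With $k$ steps remaining after $x$, the two actions earn $\rho_1k$ and $f(k)=\sum_{i=0}^{k-1}(1-1/h)^i$. Put $\phi(k)=\rho_1k-f(k)$.

Let $\kappa$ be the number of steps remaining after $x$ when entering at $(x,-)$, with $\kappa=0$ if $x$ is not reached in time. Then $\mathbb P(\kappa=k)=\lambda(1-\lambda)^{h-k}\in[0.99\lambda,\lambda]$ for $1\le k\le h$. Choose

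$$\rho_1=\frac{f(h)+\mathbb Ef(\kappa)}{h+\mathbb E\kappa}\in[0,1],\qquad\text{so that}\qquad\gamma:=\phi(h)=-\mathbb E\phi(\kappa).$$

The wrong action then costs $\gamma$ from either entry.

To bound $\gamma$, let $\psi(k)=k\gamma/h-\phi(k)$. This function vanishes at $0$ and $h$. Its second difference at $1\le k<h$ is $-\frac1h(1-\frac1h)^{k-1}\le-\frac1{3h}$. Hence $\psi(k)\ge k(h-k)/(6h)$, and

$$\gamma\Big(1+\frac{\mathbb E\kappa}h\Big)=\mathbb E\psi(\kappa)\ge0.99\lambda\,\frac{h^2-1}{36}.$$

As $\mathbb E\kappa\le h$ and $h\ge2$, this gives $\gamma\ge h/10^4$.

Set $w=\rho_1h$. For the correct action to earn $w$ from $(x,-)$ as well, the expected reward collected while waiting must equal

$$w-\mathbb Ef(\kappa)=\gamma+f(h)-\mathbb Ef(\kappa)=\rho_1(h-\mathbb E\kappa)-\gamma.$$

These two expressions show that this amount lies in $[0,h-\mathbb E\kappa]$. The agent spends at least $h-\kappa$ steps in $(x,-)$, so a suitable $\rho_0\in[0,1]$ exists.

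Finally, a policy that reads the clock gains nothing from $(x,+)$ and gains $\mathbb E\max\{\phi(\kappa),0\}$ from $(x,-)$. Since $\phi(0)=0$ and $\phi(k)\le k\gamma/h\le\gamma$, this gain is at most $\gamma\,\mathbb P(\kappa>0)\le\gamma/100$. ∎

### B.2 Proof of Lemma 6

Every state that offers a choice is visited at most once. A randomized stationary policy therefore acts as a mixture of deterministic ones.

Fix a deterministic policy with arm $i$ and assignment $y$. At a query $(j,\omega)$ with $\omega=y_{x_j}y_{x'_j}$, the answer $z=y_{x_j}$ matches both entries and earns $w$. Otherwise, either answer matches exactly one entry and earns $w-\gamma/2$. Given that a query is reached, the second case has probability $(1-\alpha\operatorname{cor}(b^i,y))/2$. With the best answers, the value is

$$q\Big[w-\frac\gamma4\big(1-\alpha\operatorname{cor}(b^i,y)\big)\Big].$$

Hence $R^\Pi=q[w-\gamma(1-\alpha)/4]$, and a far arm loses at least $q\alpha\gamma/8$. The first claim follows from $R^*\le q(w+\xi)$. ∎

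### B.3 Proof of Lemma 7

Let $P_1$ be the first law. Let $P_0$ be the law of the draws when $b$ is uniform on all of $\{\pm1\}^m$. By Hoeffding's inequality and a union bound over $y$, a uniform $b$ fails to be far with probability at most $2^de^{-m/8}=(2e^{-2})^d\le1/16$, since $d\ge3$. It therefore suffices to find a multigraph with $\mathrm{TV}(P_0,P_1)\le1/16$.

Call a set $F$ of edges *even* if every vertex has even degree in it, counting loops twice. Then $\mathbb E_y\prod_{j\in F}y_{x_j}y_{x'_j}=\mathbb I\{F\text{ even}\}$. So the density of the first prior on $b$ with respect to the uniform prior is $\sum_{F\text{ even}}\prod_{j\in F}b_j$.

Under the uniform prior, the $b_j$ remain independent given the draws. Writing $\mu_j$ for their posterior means, we obtain

$$\frac{dP_1}{dP_0}=\sum_{F\text{ even}}\ \prod_{j\in F}\mu_j.$$

Condition on the sequence of edge indices and sink outcomes, which is independent of $b$. Let $T_j$ be the number of draws of edge $j$. Under $P_0$ the $\mu_j$ are then independent with mean zero, and

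$$\mathbb E\mu_j^2\le2\alpha^2T_j.$$

Indeed, by Pinsker's inequality, $\frac12\mathbb E\mu_j^2$ is at most the mutual information between $b_j$ and its $T_j$ signs. That information is at most $T_j\,\mathrm{KL}(\mathrm{Ber}(\frac{1+\alpha}2)\|\mathrm{Ber}(\frac12))\le T_j\alpha^2$.

Products over distinct sets $F$ are orthogonal. The multinomial counts satisfy $\mathbb E\prod_{j\in F}T_j\le(qT/m)^{|F|}$. Therefore

$$\chi^2(P_1\|P_0)\le\sum_{\emptyset\ne F\text{ even}}\Big(\frac{2q\alpha^2T}m\Big)^{|F|}.\tag{4}$$

Now choose all $2m$ endpoints independently and uniformly. A set of $k$ edges is even only if its $2k$ endpoints can be split into equal pairs. This has probability at most $(2k-1)!!/d^k\le2^kk!/d^k$. The expected number of even sets of size $k$ is thus at most $(2m/d)^k$, and the right side of (4) has expectation at most

$$\sum_{k\ge1}\Big(\frac{4q\alpha^2T}d\Big)^k\le\sum_{k\ge1}75^{-k}=\frac1{74}.$$

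Some multigraph does at least this well. For it, $\mathrm{TV}(P_0,P_1)\le\frac12\sqrt{1/74}<1/16$. ∎

### B.4 Proof of Lemma 8

Choose $I$ uniformly. Draw $b^I$ from the first prior of Lemma 7 and all other $b^i$ independently from the second. Give each arm an infinite tape of successors. An episode reads at most one tape entry.

Compare this with a reference experiment in which every arm uses the second prior and $I$ is an independent uniform index. By Lemma 7, we can couple the two experiments so that the first $T$ entries of tape $I$ agree with probability at least $7/8$. The other tapes and all remaining randomness are shared.

Let $K=\lfloor n(T+1)/16\rfloor$, and consider any guess of $I$ made after at most $K$ episodes. In the reference experiment, let $J$ consist of the guessed arm and all arms read more than $T$ times. Then $|J|\le1+n/16$, and $J$ is independent of $I$. If the coupled entries agree and $I\notin J$, the two runs coincide and the guess is wrong. As $n\ge16$, the guess is right with probability at most

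$$\frac18+\frac1n+\frac1{16}\le\frac14.$$

Each of the first $K+1$ policies is therefore $\epsilon$-best with probability at most $1/4$. For an algorithm with sample complexity $N$, the expected number of them that are not $\epsilon$-best is at most $N+\delta(K+1)$. Hence

$$N\ge\frac{K+1}2\ge\frac{n(T+1)}{32}\ge\frac{nd}{9600\,q\alpha^2}.\qquad∎$$

### B.5 Proof of Theorem 2

We prove each term of (1) separately.

**First term.** This is the standard bandit argument [7, 19]. Use the same tree. In the MDP $M_0$, every arm leads with probability $1/2$ to an absorbing state that pays $1$, and otherwise to $\bot$. In $M_i$, the probability for arm $i$ is raised by $\nu=3\epsilon/(H-D-1)$. For small $c_1$ we have $\nu\le1/4$.

These MDPs lie in $\mathcal M(2,0)$ and have stationary rewards. In $M_i$, an $\epsilon$-best policy selects arm $i$ with probability more than $1/2$.

Run an algorithm of sample complexity $N$ for $K=2N+1$ episodes. Let $E_i$ be the event that more than half of its policies select arm $i$ with probability more than $1/2$. These events are disjoint, and $\mathbb P_i(E_i)\ge1-\delta$.

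Under $M_0$, at least half of the arms are pulled at most $2K/n$ times in expectation. One such arm $i$ has $\mathbb P_0(E_i)\le1/2$. Each pull of it contributes at most $4\nu^2$ to the divergence. By the chain rule and data processing,

$$\frac{8K\nu^2}n\ge\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\ge\frac12\ln\frac1\delta-\ln2\ge\frac14\ln\frac1\delta.$$

In particular $K\ge3$, so $N\ge K/3=\Omega(SAH^2\epsilon^{-2}\ln\frac1\delta)$.

**Second term.** If $C<300$, this term is at most a constant times the first. Assume $C\ge300$. Use gadget (b), or gadget (c) if $\eta\ge\epsilon/2$. Since $h\ge H/2$, we have $H/20000\le\gamma\le H$, and $20\epsilon\le\gamma$ for small $c_1$. Define $q,\alpha\in(0,1]$ by

$$q\gamma=\min\{\gamma,\ 20\epsilon+\eta\},\qquad q\alpha\gamma=20\epsilon.$$

By Lemma 6, $R^*-R^\Pi\le q\xi+\eta/4$. For gadget (b), $\xi=0$. For gadget (c), $q\xi\le(20\epsilon+\eta)/100\le\eta/2$. In both cases every instance lies in $\mathcal M(C,\eta)$.

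Also by Lemma 6, a far arm loses at least $2.5\epsilon$. An $\epsilon$-best policy therefore selects $I$ with probability at least $3/5$, and Lemma 8 applies with the map that returns a policy's most likely arm. Since $q\gamma\ge\gamma(\eta+\epsilon)/(2H)$,

$$N\ge\frac{nd}{9600\,q\alpha^2}=\frac{nd\,\gamma\cdot q\gamma}{9600\cdot400\,\epsilon^2}=\Omega\Big(\frac{CSAH(\eta+\epsilon)}{\epsilon^2}\Big).\qquad∎$$

### B.6 Proofs of the corollaries

**Corollary 1.** Use gadget (a) with $C=S$ and $q=\alpha=1$. By Lemma 6, $R^\Pi=R^*$ and a far arm loses at least $1/16=2.5\epsilon$. Lemma 8 gives $N\ge nd/9600=\Omega(S^2A)$. ∎

**Corollary 2.** The proof of the first term of (1) applies to both classes, so we may assume $C\ge300$.

(a) With gadget (b), each tree or query state can be visited at only one time, and each state $x$ only at times $D+4$ and $D+5$. A Markov policy with $\pi_{D+4}=\pi_{D+5}$ therefore acts as a stationary policy, and the proof of Theorem 2 is unchanged.

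(b) Use gadget (b) with $\alpha=1$ and $q=11000\,\epsilon/H$, which is at most $1$ for small $c_1$. Add a new start state $o$ that moves to a state $o'$. From $o'$, move to the root with probability $1/H$ and otherwise back to $o$.

This delays the construction by $2k$ steps with probability $H^{-1}(1-1/H)^{k-1}$, regardless of the actions. The rewards have period two, so given $k$ the gadget has $w=\gamma=\max\{0,\lfloor h/2\rfloor-k\}$ and $\xi=0$. The stationary policy that selects $I$ and plays a satisfying assignment is optimal for every $k$.

Fix a policy with at most $H/32\le h/16$ changes of rule. Call $k$ *tied* if $1\le k\le h/4$ and $\pi_{D+4+2k}=\pi_{D+5+2k}$. At least $\lfloor h/4\rfloor-h/16\ge h/16$ values of $k$ are tied. Each has probability at least $3/(4H)$, so the delay is tied with probability at least $3/128$.

Given a tied $k$, the policy acts as a stationary one and $\gamma\ge h/8\ge H/16$. By Lemma 6, selecting a far arm then loses at least $qH/128$. If far arms had conditional probability at least $1/2$ given a tied delay, the total loss would be at least $3qH/32768>\epsilon$.

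So for every $\epsilon$-best policy, the most likely arm given a tied delay is $I$. That arm is determined by the policy alone. The proof of Lemma 8 is unaffected by the two added states, and it gives $N\ge nd/(9600q)=\Omega(CSAH/\epsilon)$. ∎
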